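# Sharp Limits of Reweighting for Learning the Effect of a Continuous Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DROVE method of Ding, Li and Song discretizes a continuous action into $L$ levels and puts a folded concave penalty on the differences between adjacent effects. It is computed by iteratively reweighting a generalized lasso. We determine how accurate such a computation can be. For effects with $s$ jumps, the best worst-case risk after $k$ reweighting steps is the oracle risk multiplied by $(L/s)^{1/(2k+2)}$, up to logarithmic factors. The lower bound holds for every rule that computes the weight of a difference from the earlier estimates of that difference. Hence no fixed number of steps attains the oracle rate, and for sparse effects order $\log L/\log\log L$ steps are needed to approach it. Suppose further that one SCAD or MCP penalty is used throughout and that only an upper bound on the noise variance is known. Then logarithmically many steps do no better than one step, and in the original scaling of the penalty they do no better than none.

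## 1 Introduction

Individualized decisions often concern a continuous action, such as a dose or the share of wealth held in stocks. Ding, Li and Song (2022), henceforth DLS, estimate its effect on a grid of action levels and penalize the differences between adjacent levels. Their theory shows that some local optimum behaves like an oracle that knows which adjacent levels share an effect.

To compute this optimum, DLS use a generalized local linear approximation (GLLA), which solves a sequence of weighted generalized lasso problems. By their Proposition 3.1, one step finds the oracle if the initial estimate already separates the zero differences from the others. They suggest the generalized lasso as the initial estimate, leaving open whether it qualifies, and recommend a budget of $O(\log n)$ steps.

We ask how much of the oracle guarantee remains when a good initial estimate is not assumed. The obstruction is already present in the simplest case of their model, which has an intercept only, a balanced design and Gaussian noise.

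### Related Literature

For penalties on the coefficients themselves, a few reweighting steps give oracle behavior under restricted eigenvalue and signal strength conditions (Zou and Li, 2008; Tong Zhang, 2010; Fan, Xue and Zou, 2014). Reweighting of differences appears in Candès, Wakin and Boyd (2008). Grantham, Shi and Clarke (2026) develop an iteratively reweighted fused lasso and observe in examples that one step is not always enough.

The unweighted fused lasso is nearly optimal for piecewise constant signals with well-spaced jumps (Dalalyan, Hebiri and Lederer, 2017; Guntuboyina et al., 2020). The closest work to ours is Fan and Guan (2018). They show that, without a spacing condition, the minimax risk is of order $s\log(eL/s)$ in the units used below. Their Theorem 4.2 shows that the fused lasso with any fixed tuning has risk at least $c\sqrt{sL}/\log^5L$. This is the case $k=0$ of our problem. We follow them in playing overfitted noise against an oversmoothed signal.

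Zhang, Wainwright and Jordan (2017) construct designs on which separable nonconvex penalties have bad local minima, and on which randomly initialized local descent finds them. We know of no earlier lower bound that tracks the number of reweighting steps for a fusion penalty.

### Main Challenges and Our Contributions

After the first step, the weights depend on the noise in a nonlinear and nonlocal way. A rule may be discontinuous, and it may alternate between undersmoothing and oversmoothing. A lower bound must exclude all such strategies at once.

First, we prove that every $k$-step rule loses a factor $(L/s)^{1/(2k+2)}$, up to logarithms. The proof finds a scale that none of the steps uses. A bump at that scale, although easy to detect, leaves the final estimate exactly unchanged.

Second, we show that this exponent is sharp for every $k$.

Third, we prove stronger lower bounds when the penalty is the same at every step, as it is in DLS. The global minimizer of the same objective is nearly optimal, so the loss is caused by the algorithm.

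Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The appendices contain all proofs.

## 2 Statistical Learning Framework

### 2.1 Model Setup

Take model (2.1) of DLS with $d=1$ and $X\equiv1$. There are $L$ action levels with $n/L$ observations each. The outcomes are independent and have distribution $N(q_i,\sigma^2)$ at level $i$. Dividing the level averages by $\varsigma=\sigma\sqrt{L/n}$ gives

$$y=\theta+\varepsilon,\qquad \theta=q/\varsigma,\qquad \varepsilon\sim N(0,I_L).$$

The mean squared error of the value function is

$$L^{-1}\|\hat q-q\|^2=(\sigma^2/n)\|\hat\theta-\theta\|^2 .$$

We call $i=1,\dots,L$ *sites* and $e=1,\dots,L-1$ *edges*, and write $\Delta_ev=v_{e+1}-v_e$. A *jump* of $v$ is an edge with $\Delta_ev\ne0$. Let $\Theta(s)$ be the set of vectors with at most $s$ jumps. An oracle that knows the jumps has $E\|\hat\theta-\theta\|^2\le s+1$.

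Throughout, $3\le s<L$, and $c,C$ denote positive absolute constants.

### 2.2 Penalized Regression with Reweighted Penalties

For weights $w_e\in[0,\infty]$, with the convention $\infty\cdot0=0$, let

$$T_w(y)=\arg\min_v\ \tfrac12\|y-v\|^2+\sum_ew_e|\Delta_ev| .$$

A *$k$-step rule* consists of a number $g_0\in[0,\infty]$ and measurable functions $g_j:\mathbb R^j\to[0,\infty]$ for $1\le j\le k$. These are nonrandom, but may depend on $n,L,s,\sigma$ and $k$.

> **Algorithm ($k$-step GLLA)**
>
> **Step I.** Compute the fused lasso $\hat\theta^{(0)}=T_{w^{(0)}}(y)$, where $w^{(0)}_e=g_0$.
>
> **Step II.** For stages $j=1,\dots,k$, set $w^{(j)}_e=g_j(\Delta_e\hat\theta^{(0)},\dots,\Delta_e\hat\theta^{(j-1)})$ and $\hat\theta^{(j)}=T_{w^{(j)}}(y)$.

This class contains GLLA with any folded concave penalty, which may change between stages. It also contains adaptive lasso weights, and thresholding followed by refitting. The choice $g_0=0$ initializes at least squares.

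The algorithm of DLS keeps a single penalty. We describe that case separately.

**Assumption F.** We have $g_0=\lambda_0<\infty$ and $w^{(j)}_e=g(|\Delta_e\hat\theta^{(j-1)}|)$ for $j\ge1$. For some $\Lambda,\tau>0$ and $a\ge1$,

$$g\le\Lambda,\qquad g\ge\Lambda/a\ \text{ on }[0,\tau],\qquad g=0\ \text{ on }(a\tau,\infty).$$

**Remark 2.1.** In our units, the GLLA of DLS has $g(t)=(L/\varsigma)\,p'_{\lambda_n}(\varsigma t)$. For SCAD this is $g(t)=\Lambda\phi(t/\tau)$, where

$$\phi(t)=\min\{1,(3.7-t)_+/2.7\},\qquad \tau=\lambda_n/\varsigma,\qquad\Lambda=L\tau .$$

MCP satisfies Assumption F with $\Lambda=2L\tau$.

## 3 Statistical Properties

Write $\|u\|_\circ=\min_{x\in\mathbb R}\|u-x\mathbf 1\|\le\|u\|$. Our lower bounds hold even for this smaller loss.

### 3.1 The Exact Exponent after $k$ Steps

**Theorem 3.1.** For every $k\ge0$ and every $k$-step rule,

$$\sup_{\theta\in\Theta(s)}E\|\hat\theta^{(k)}-\theta\|_\circ^2\ \ge\ \frac{c}{\log^{27}L}\; s\Big(\frac Ls\Big)^{1/(2k+2)} .$$

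**Theorem 3.2.** Let $R=(L/s)^{1/(2k+2)}$, $\Lambda_j=R^{j+1/2}$ and $\eta_j=48(\log L)/\Lambda_j$. Take $g_0=\Lambda_0$ and the SCAD weights

$$w_e^{(j)}=\Lambda_j\,\phi\big(|\Delta_e\hat\theta^{(j-1)}|/(2\eta_{j-1})\big).$$

Then

$$\sup_{\theta\in\Theta(s)}E\|\hat\theta^{(k)}-\theta\|^2\ \le\ C(k+1)^3(\log^2L)\; s\Big(\frac Ls\Big)^{1/(2k+2)} .$$

The same bound holds when $y=\theta+\nu\varepsilon$ with $0\le\nu\le1$.

The exponents for $k=0,1,2,\dots$ are therefore $1/2,1/4,1/6,\dots$. Solving the two bounds for $k$ gives the number of steps required.

**Corollary 3.1.** Fix $\delta,A>0$, and let $s\le L^{1-\delta}$ with $L$ large. A rule with worst-case risk at most $s\log^AL$ must have

$$2k+2\ge\frac{\delta\log L}{(A+28)\log\log L}.$$

Conversely, $k=\lceil\log L/\log\log L\rceil$ steps suffice for risk $Cs\log^6L$.

The following heuristic explains the exponent. A stage with weights of size $\Lambda$ retains a bump of height $h$ and squared norm $R$ only if $\Lambda\lesssim R/h$. It also fits jumps of size $1/\Lambda$ to the noise, so the bump stands out only if $\Lambda\gtrsim1/h$. Each stage therefore serves a range of heights with ratio $R$. The possible heights have ratio $\sqrt{L/s}$, which forces $R^{k+1}\gtrsim\sqrt{L/s}$.

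**Remark 3.1.** The hard signals are not weak by the standard of DLS. Outside the trivial case in Appendix B, all their jumps exceed $c\sigma\sqrt{s/n}\,\log^{26}L$ on the original scale. This meets the minimal signal requirement in Assumption 2.3 of DLS.

There is no conflict with their Proposition 3.1, which assumes both a good initial estimate and their Assumption 2.1. The latter is not automatic for fusion penalties, despite their Remark 2.2. A plateau of $m\ge2$ levels with nonzero effect gives $\mathbf D_{null}\mathbf D_{null}^T$ the eigenvalue $2-2\cos(\pi/m)$, which tends to zero as $m$ grows.

### 3.2 Reweighting with a Fixed Penalty

The dispersion is a nuisance parameter in DLS. We now treat $\sigma$ as an upper bound on the noise level, so that $y=\theta+\nu\varepsilon$ with $0\le\nu\le1$.

**Theorem 3.3.** Under Assumption F, for every $k\ge1$,

$$\sup_{0\le\nu\le1}\ \sup_{\theta\in\Theta(s)}E\|\hat\theta^{(k)}-\theta\|_\circ^2\ \ge\ \frac{c_a}{k^3\log^9L}\;s\Big(\frac Ls\Big)^{1/4},$$

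where $c_a>0$ depends only on $a$. If $\Lambda\ge(L/s)\tau$, the exponent $1/4$ can be replaced by $1/2$.

By Remark 2.1, the second case covers SCAD and MCP in the scaling of DLS, for all $\lambda_0$ and $\lambda_n$. Logarithmically many steps then fail to improve the exponent of the initial fused lasso. The objective itself has no such defect.

**Proposition 3.1.** Let $\Lambda=(48L\log L)^{1/2}$, $\tau=\Lambda/L$ and $p(t)=\Lambda\int_0^{|t|}\phi(x/\tau)\,dx$. For $\theta\in\Theta(s)$ and $\nu\le1$, with probability at least $1-3L^{-4}$, every global minimizer $v$ of $\frac12\|y-v\|^2+\sum_ep(\Delta_ev)$ satisfies $\|v-\theta\|^2\le Cs\log L$.

The full penalty (2.2) of DLS acts on $\psi_0=v_1$, on $\psi_i=v_i-v_1$ for $i\ge2$, and on $\Delta_ev$ for $e\ge2$. The additional terms do not help.

**Proposition 3.2.** Run the algorithm with this full penalty, starting from a generalized lasso with a finite tuning parameter. Suppose that from stage 1 on, the weight on each $\psi_i$ vanishes when the previous estimate of $|\psi_i|$ is large enough, as it does for SCAD and MCP. For $s<L-1$, Theorems 3.1 and 3.3 then hold with $L-1$ in place of $L$, over signals whose nonsparsity coefficient in the sense of DLS is at most $s+2$.

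## 4 Conclusion and Discussion

For penalties on effect discontinuity, the number of reweighting steps determines the polynomial rate of convergence. The one-step oracle property cannot be made unconditional by any choice of penalty or fixed tuning. The budget of $O(\log n)$ steps in DLS is close to necessary when $L$ grows polynomially in $n$. With SCAD or MCP, using that budget well requires changing the penalty between steps.

We have not optimized the logarithmic factors, and our constants have no practical significance. The lower bounds do not cover tuning chosen from the data, or weights that pool information across edges. Whether Theorem 3.3 holds at a single known noise level, as Theorem 3.1 does, remains open.

## Appendix A. Preliminaries

We use the taut string description of the fused lasso (Mammen and van de Geer, 1997; Davies and Kovac, 2001). For $v=T_w(y)$ and $0\le e\le L$, put

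$$W_e=\sum_{i\le e}y_i,\qquad S_e=\sum_{i\le e}v_i,\qquad z=W-S.$$

The necessary and sufficient optimality conditions are

$$z_0=z_L=0,\qquad|z_e|\le w_e,\qquad z_e=-w_e\operatorname{sign}(\Delta_ev)\ \text{ at every jump.}\tag{A.1}$$

Thus $S$ is convex where $z<0$ and concave where $z>0$. If two solutions have the same weight at $e$, then

$$(z_e-z'_e)(\Delta_ev-\Delta_ev')\le0.\tag{A.2}$$

For an integer $m$, let $\operatorname{osc}_m(W)=\max_{|e-f|\le m}|W_e-W_f|$.

**Lemma A.1.** The map $T_w$ is nonexpansive in $\ell_2$ and in $\ell_\infty$.

*Proof.* Every proximal map is nonexpansive in $\ell_2$. For $\ell_\infty$, let $J$ be a maximal interval on which $v-v'$ equals its maximum. By (A.2), $z\le z'$ at its left end and $z\ge z'$ at its right end. Hence $\sum_J(v_i-v'_i)\le\sum_J(y_i-y'_i)$. The minimum is symmetric. ∎

**Lemma A.2.** For all weights, $\operatorname{osc}_m(S)\le3\operatorname{osc}_m(W)$ and $\operatorname{osc}_m(z)\le4\operatorname{osc}_m(W)$.

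*Proof.* Interpolate linearly, which does not change $\operatorname{osc}_m$. On a component $(x_0,x_1)$ of $\{S>W\}$, the function $S$ is convex and equals $W$ at both ends. For $x_0\le x<x+d\le x_1$, convexity gives

$$W(x_0+d)-W(x_0)\le S(x+d)-S(x)\le W(x_1)-W(x_1-d).$$

Components of $\{S<W\}$ are symmetric. Split a general interval at its first and last zeros of $z$. ∎

**Lemma A.3 (locality).** Let $v,v'$ solve two problems, possibly on different intervals of sites. Suppose that $w_f=w'_f$ and $\Delta_fy=\Delta_fy'$ for $|f-e|\le\ell$. If $v$ has jumps of both signs among the $\ell$ edges on each side of $e$, then $\Delta_ev=\Delta_ev'$. No jumps are needed on a side that reaches a common endpoint of the two problems.

*Proof.* The second difference of $\delta=z-z'$ at $f$ is $\Delta_fv'-\Delta_fv$. By (A.2), both $\delta_+$ and $\delta_-$ are therefore convex on this range. By (A.1), $\delta_+$ vanishes at upward jumps of $v$ and $\delta_-$ vanishes at downward jumps. Both vanish at a common endpoint. Hence $\delta=0$ at $e-1$, $e$ and $e+1$. ∎

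Put $\kappa=12\log L$ and $K=\lceil\log^2L\rceil$. We use three noise events.

- **(N1)** $|\sum_J\varepsilon_i|\le\sqrt{\kappa|J|}$ for every interval $J$.
- **(N2)** On every interval, the greatest convex minorant and the least concave majorant of the partial sums of $\varepsilon$ each have at most $\kappa+1$ vertices, including endpoints.
- **(N3)** For every $m$, partition the sites into consecutive intervals of length $m$, discarding the remainder. Any $K$ consecutive intervals include one with noise sum at least $5\sqrt m$ and one with noise sum at most $-5\sqrt m$.

For a walk with $m$ i.i.d. continuous steps, the number $H$ of faces of the convex minorant is distributed as a sum of independent Bernoulli$(1/i)$ variables, $i\le m$ (Sparre Andersen, 1954). Thus $E2^H=m+1$. Markov's inequality and union bounds show that (N1) and (N2) hold with probability at least $1-3L^{-4}$. Event (N3) fails with probability at most $2L^2e^{-cK}$.

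**Lemma A.4.** Let $v=T_w(\theta+\varepsilon)$.

(i) Suppose that (N3) holds and $\|z\|_\infty\le\sqrt m$. Then any $K$ consecutive intervals in (N3) include one on which $v-\theta$ sums to at least $3\sqrt m$, and one on which it sums to at most $-3\sqrt m$. Moreover,

$$\|v-\theta\|_\circ^2\ge9\lfloor L/(Km)\rfloor.$$

(ii) Suppose that (N2) holds and all weights are at most $\Lambda$. If $z$ has a constant strict sign on $[e_1,e_2]$ and $\theta$ has no jump in $(e_1,e_2)$, then $v$ has at most $\kappa+1$ jumps of weight $\Lambda$ in $[e_1,e_2]$.

*Proof.* (i) Interval sums of $v-\theta$ and of $\varepsilon$ differ by at most $2\sqrt m$. After any constant is subtracted, one of the two intervals still contributes squared error at least 9.

(ii) Suppose $z<0$. Let $U$ and $V$ be the partial sums of $v-\theta$ and $\varepsilon$. Then $U-\Lambda$ is a convex minorant of $V$ on $[e_1,e_2]$. At an interior jump of weight $\Lambda$, it touches $V$ and has a kink. Such a jump is therefore a vertex of the greatest convex minorant. The case $z>0$ is symmetric. ∎

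Finally, $\Theta(s)$ contains an $s$-dimensional subspace orthogonal to $\mathbf 1$. The minimax risk for a normal mean in that subspace is $s$, so every estimator satisfies

$$\sup_{\theta\in\Theta(s)}E\|\hat\theta-\theta\|_\circ^2\ge s.\tag{A.3}$$

## Appendix B. Proof of Theorem 3.1

### Step 1. Scales and bumps

Put

$$s'=\lfloor s/3\rfloor,\qquad L'=\lfloor L/s'\rfloor,\qquad R=\lfloor (L')^{1/(2k+2)}K^{-13}\rfloor.$$

If $L$ is bounded or $R=0$, the theorem follows from (A.3). Assume that $L$ is large and $R\ge1$. Then $k+1\le\log L\le\sqrt K$. Define $M=K^{16}$ and

$$u_\alpha=K^{26\alpha}R^{2\alpha-1},\qquad b_\alpha=KR^2u_\alpha,\qquad D_\alpha=6Mb_\alpha,\qquad m_{\alpha+1}=K^{19}b_\alpha=K^{-6}u_{\alpha+1}.$$

We have $Ru_{k+1}\le L'$, and for $0\le\alpha\le k$,

$$R^2u_\alpha\le b_\alpha\le D_\alpha\le2D_\alpha\le m_{\alpha+1}\le u_{\alpha+1}\le L'.\tag{B.1}$$

A *bump of type* $\alpha\in\{0,\dots,k\}$ centered at the edge $x$ equals $u_\alpha^{-1/2}$ on the $Ru_\alpha$ sites to the left of $x$. It equals $-u_\alpha^{-1/2}$ on the $Ru_\alpha$ sites to the right, and zero elsewhere. It has three jumps, sum zero and squared norm $2R$.

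The sum of a bump over an interval of at most $m$ sites is at most $\min(m/\sqrt{u_\alpha},R\sqrt{u_\alpha})$ in absolute value. This is at most $\sqrt m$ unless $u_\alpha<m<R^2u_\alpha$.

Fix $s'$ disjoint *segments* of $L'$ consecutive sites, and designate one of them. In Steps 2–6, fix a *background* $\theta^\circ$ with one bump in each other segment and none in the designated one. Put $y=\theta^\circ+\varepsilon$.

An interval cuts at most two bumps. By (B.1), for $m\in\{b_\alpha,D_\alpha,2D_\alpha,m_{\alpha+1}\}$, the sum of $\theta^\circ$ over an interval of at most $m$ sites is at most $2\sqrt m$ in absolute value. On (N1), these values of $m$ therefore satisfy

$$\operatorname{osc}_m(W)\le\sqrt{Km}.\tag{B.2}$$

### Step 2. Local weights

Fix a type $\alpha$ and a set $F\subset\{0,\dots,k\}$, with $F=\emptyset$ if $\alpha=0$. Call the stages in $F$ *fine* and the others *coarse*. Drop the index $\alpha$ from $u,b,D$, and put $t=\sqrt{Kb}$. For $\alpha\ge1$, let

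$$\ell=K^2m_\alpha,\qquad\ell'=13(k+1)\ell,\qquad r=K^2\ell=u/K^2.$$

For $\alpha=0$, let $\ell=\ell'=r=0$. In both cases $(k+1)\ell'\le r$ and $(k+1)r\le b/2$.

Run the algorithm on the sites $e-r,\dots,e+r+1$ alone, replacing the output of every coarse stage by zero. Let $\omega_e^j(y)$ be the resulting stage-$j$ weight at $e$. It is a fixed function of $(\Delta_fy)_{|f-e|\le r}$, the same for every $e$.

**Claim 1.** Consider the full run on any data vector. Suppose that no coarse stage before $j$ has a jump within distance $r$ of $e$. Suppose also that every fine stage before $j$ has jumps of both signs among any $\ell'$ consecutive edges. Then $w_e^{(j)}=\omega_e^j$.

*Proof.* By induction on $i<j$, the full and local runs have the same stage-$i$ differences within distance $r-(i+1)\ell'$ of $e$. At a coarse stage both are zero. At a fine stage the weights agree within distance $r-i\ell'$, so Lemma A.3 applies. ∎

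Partition the sites into *blocks* of length $6b$. Group the blocks into *windows* of $M$ consecutive blocks, discarding the remainder, so that each window has $D$ sites. For a block $B$ with central edge $x_B$, put

$$I_B^j=\{e:|e-x_B|\le b-jr\},\qquad\mu_B^j=\min_{e\in I_B^j}\omega_e^j(y).$$

The variables $\mu_B^j$ depend only on the data in $B$, and not on its first $b$ sites.

Call $B$ *low* at a coarse stage $j$ if $\mu_B^j\le10\sqrt{KD}$. Call it *first low* at $j$ if it is low at $j$ and at no earlier coarse stage. Let $\pi_j$ be the probability of being first low at $j$ under pure noise.

### Step 3. A good event

Let $\Omega$ be the event that (N1), (N3) and the following two statements hold, for all $\alpha$, all $F$ and all coarse $j$.

- **(E1)** In every window, the number of blocks that are first low at $j$ is within $M/K$ of $M\pi_j$.
- **(E2)** Put $X_B=W_{x_B}\pm\mu_B^j$ with either fixed sign, ignoring blocks where $\mu_B^j=\infty$. For every block $B_0$ and every $N\ge1$, fewer than $K^2\sqrt N$ of the next $N$ blocks satisfy $|X_B-X_{B_0}|\le21t$.

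The indicators in (E1) are independent. A window meets at most two segments, so it contains at most six jumps of $\theta^\circ$. All but six of the indicators thus have mean $\pi_j$. Hoeffding's inequality bounds each failure probability by $2e^{-M/(2K^2)}$.

For (E2), condition on all the noise except that on the first $b$ sites of each block. Then $X_B$ is a deterministic sequence plus a Gaussian random walk with step variance $b$. From any position, the chance of being in a given interval of length $42t$ after $d$ steps is at most $17\sqrt{K/d}$. By the Markov property, the count $V$ in (E2) satisfies

$$E\binom VK\le\Big(\sum_{d\le N}17\sqrt{K/d}\Big)^K\le(34\sqrt{KN})^K.$$

Since $\binom VK\ge(V/K)^K$ for $V\ge K$, we get $P(V\ge K^2\sqrt N)\le(34/\sqrt K)^K$.

There are at most $L^C$ events in total, because $2^{k+1}\le L$. Hence $P(\Omega)\to1$, uniformly in the rule and in $\theta^\circ$.

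### Step 4. A scale that no stage uses

Write $z^{(j)}$ for the vector $z$ at stage $j$. Put $F_0=\emptyset$ and

$$F_\alpha=\{j:\ \|z^{(j)}\|_\infty\le\sqrt{m_\alpha}\ \text{ for every }\varepsilon\in\Omega\},\qquad1\le\alpha\le k+1 .$$

These sets are nonrandom and increase with $\alpha$. If $k\in F_{k+1}$, Lemma A.4(i) gives

$$E\|\hat\theta^{(k)}-\theta^\circ\|_\circ^2\ge9P(\Omega)\lfloor L/(Km_{k+1})\rfloor\ge s'R.\tag{B.3}$$

Otherwise, all $k+2$ sets lie in $\{0,\dots,k-1\}$. Then $F_\alpha=F_{\alpha+1}$ for some $\alpha\le k$. In Steps 5 and 6, use this $\alpha$ and take $F=F_\alpha$. The final stage is coarse, and no coarse stage belongs to $F_{\alpha+1}$.

On $\Omega$, every fine stage has jumps of both signs among any $\ell$ consecutive edges. Indeed, Lemma A.4(i) and the bound on sums of $\theta^\circ$ give three successive intervals in that range on which the fit has positive, negative and positive sum.

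### Step 5. Most blocks are slack

At a coarse stage $j$, call $B$

- *slack* if $|z^{(j)}_{x_B}|+10t<\mu_B^j$;
- *tight* if $\big||z^{(j)}_{x_B}|-\mu_B^j\big|\le10t$.

**Claim 2.** On $\Omega$, suppose that $B$ is slack at all coarse stages before the coarse stage $j$. Then $w^{(j)}=\omega^j$ on $I_B^j$, and $B$ is slack or tight at $j$. If it is slack, then $|z_e^{(j)}|+6t<\mu_B^j$ on $I_B^j$, and $\hat\theta^{(j)}$ has no jump there.

*Proof.* Use induction on $j$. For $i<j$, the set $I_B^i$ contains the $r$-neighborhood of $I_B^j$. Claim 1 therefore gives the equality of weights. By Lemma A.2 and (B.2), $|z^{(j)}_e-z^{(j)}_{x_B}|\le4t$ on $I_B^j$. Applying (A.1) at the edge of smallest weight gives $|z^{(j)}_{x_B}|\le\mu_B^j+4t$. The remaining assertions follow from these bounds and (A.1). ∎

**Claim 3.** On $\Omega$, at each coarse stage, a window has at most $8M/K^2$ blocks that are tight and not low.

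*Proof.* One such block gives $|z_{x_B}|>4\sqrt{KD}$. By Lemma A.2, $z$ then has constant sign on the window. Suppose $z<0$; the other case is symmetric.

On the window, $S$ is convex and varies by at most $3\sqrt{KD}=3\sqrt{6M}\,t$. Split it into its two monotone parts. This lets us divide the blocks into at most $16\sqrt M$ consecutive runs, on each of which $S_{x_B}$ varies by at most $t$.

A tight block has $|S_{x_B}-X_B|\le10t$, where $X_B=W_{x_B}+\mu_B^j$. Two tight blocks in the same run thus have values of $X_B$ within $21t$. By (E2), a run of $N$ blocks contains at most $2K^2\sqrt N$ tight blocks. By Cauchy–Schwarz, the total is at most

$$2K^2(16\sqrt M\cdot M)^{1/2}=8M/K^2.\qquad∎$$

**Claim 4.** Every coarse stage $j$ has $\pi_j\le2/K$.

*Proof.* Suppose not, and take any $\varepsilon\in\Omega$. By (E1), every window has more than $M/K$ blocks that are first low at $j$. If such a block fails to be slack at an earlier coarse stage, then at the first failure it is tight and not low. By Claim 3, this accounts for at most $8kM/K^2<M/K$ blocks.

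By Claim 2, every window therefore contains an edge whose actual stage-$j$ weight is at most $10\sqrt{KD}$. Every edge is within $2D$ of such an edge. Lemma A.2 gives

$$\|z^{(j)}\|_\infty\le10\sqrt{KD}+4\sqrt{2KD}\le\sqrt{m_{\alpha+1}}.$$

Since $\varepsilon\in\Omega$ was arbitrary, $j\in F_{\alpha+1}$, a contradiction. ∎

Combine Claims 2–4 with (E1). On $\Omega$, the fraction of blocks in any window that fail to be slack at some coarse stage is at most

$$(k+1)(3/K+8/K^2)=o(1).\tag{B.4}$$

### Step 6. A bump in a slack block is missed

By (B.1), the designated segment contains a whole window. Choose $B$ uniformly in the first such window. Let $y'$ be $y$ plus a bump of type $\alpha$ centered at $x_B$. Define

$$G=\{\omega_e^j(y')\ge\mu_B^j\ \text{ for all coarse }j\text{ and all }e\in I_B^j\},$$

where $\mu_B^j$ is still computed from $y$.

We first show that $P(G)\to1$. For $\alpha=0$ the local weights are constants, so $G$ always holds. For $\alpha\ge1$, a local weight can change only within distance $r$ of one of the three jumps of the bump. Fix $B$, such a jump $f$, and a coarse stage $j$. The variable

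$$\xi(y)=\min_{|e-f|\le r}\omega_e^j(y)$$

depends on $4r+2$ sites. Take $K$ disjoint translates of these sites between $x_B+b/4$ and $x_B+b/2$. They avoid both the original sites and the bump. The corresponding minima $\xi_1,\dots,\xi_K$ are all at least $\mu_B^j$.

Since $y=\varepsilon$ on $B$, the variables $\xi(y),\xi_1,\dots,\xi_K$ are i.i.d. Thus $P(\xi(y)<\min_i\xi_i)\le1/K$. The bump shifts the Gaussian coordinates involved by a vector of norm at most $\sqrt{(4r+2)/u}\le3/K$. This changes their law by at most $3/K$ in total variation. A union bound gives $P(G^c)\le12(k+1)/K=o(1)$.

Now suppose that $\Omega$ and $G$ hold and that $B$ is slack at every coarse stage. By (B.4), this has probability at least $1/2$. We prove the following by induction on $j$.

(a) The runs on $y$ and $y'$ have the same stage-$j$ differences at all edges farther than $(j+1)\ell$ from the three jumps of the bump.

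(b) If $j$ is coarse, the two runs have identical stage-$j$ outputs.

Let $j$ be fine. The weights agree at all edges farther than $j\ell$ from the three jumps. The run on $y$ has jumps of both signs among any $\ell$ consecutive edges. Lemma A.3 gives (a).

Let $j$ be coarse. Any $\ell'$ consecutive edges include $\ell$ consecutive edges outside the three neighborhoods in (a). So each earlier fine stage of the run on $y'$ has jumps of both signs among any $\ell'$ consecutive edges. Each earlier coarse stage $i$ has no jump in $I_B^i$, by (b) and Claim 2.

Claim 1 therefore applies to $y'$. On $I_B^j$, its stage-$j$ weights equal $\omega_e^j(y')$, which is at least $\mu_B^j$. Outside $I_B^j$, the weights of the two runs agree by (a).

We check that the old output $\hat\theta^{(j)}(y)$ satisfies (A.1) for the new data and weights. The bump has sum zero, so it changes $z$ only inside $I_B^j$, and by at most $R\sqrt u\le t$. On that set the old output has no jump, and $|z_e|+6t<\mu_B^j$. Thus (A.1) holds. Uniqueness of the minimizer proves (b), and hence (a).

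The final stage is coarse. Therefore $\hat\theta^{(k)}(y')$ is constant on the support of the bump. We say that the bump is *missed*.

### Step 7. Conclusion

If (B.3) holds for some background, the worst-case risk is at least $s'R$.

Otherwise, place a bump independently in every segment. Choose its type uniformly in $\{0,\dots,k\}$, and its block uniformly in the first window of that type inside the segment. The resulting signal belongs to $\Theta(s)$.

Given the other bumps, each bump has the type selected in Step 4 with probability $1/(k+1)$. By Step 6, it is missed with probability at least $1/(2k+2)$. A missed bump contributes at least $2R$ to the loss, whatever constant is subtracted. The average risk is therefore at least $s'R/(k+1)$.

In both cases the risk is at least $cs(L/s)^{1/(2k+2)}/\log^{27}L$. ∎

For Remark 3.1, note that $u_k\le L'/K^{26}$. Every bump therefore has height at least $\varsigma u_k^{-1/2}\ge\sigma K^{13}\sqrt{s'/n}$ on the original scale.

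## Appendix C. Proof of Theorem 3.2

Absorb $\nu$ into $\varepsilon$, and work on (N1) and (N2). Note that $\eta_j=4\kappa/\Lambda_j$. Step 1 adapts the elementwise estimates of Teng Zhang (2019). The projection of the noise in Step 2 follows Dalalyan, Hebiri and Lederer (2017).

### Step 1. Few weights are reduced

Let $v=\hat\theta^{(j)}$, and let $(e_-,e_+]$ be a maximal interval of sites on which $\theta$ is constant. Consider a jump $e\in(e_-,e_+)$ of $v$ with full weight $\Lambda_j$. By symmetry, suppose it is upward. Let $[e_1,e_2]$ be the maximal run in $[e_-,e_+]$ that contains $e$ and on which $z<0$.

Call $e$ *exceptional* if this run contains $e_-$ or $e_+$. By Lemma A.4(ii), each stage has at most $2(s+1)(\kappa+1)$ exceptional jumps.

If $e$ is not exceptional, then $z_{e_1-1}\ge0$, $z_{e_2+1}\ge0$, and $v-\theta$ is nondecreasing on the sites $e_1,\dots,e_2+1$. With $d=e_2+1-e$,

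$$(v-\theta)_{e+1}\le\frac{\sqrt{\kappa d}-\Lambda_j}{d}\le\frac{\kappa}{4\Lambda_j}.$$

Similarly, $(v-\theta)_e\ge-\kappa/(4\Lambda_j)$. Since the jump is upward, both errors lie in $[-\eta_j,\eta_j]$.

Let $A_0$ be the set of jumps of $\theta$. Obtain $A_{j+1}$ from $A_j$ by adding the exceptional jumps of stage $j$. Induction gives two facts:

- $w_e^{(j)}=\Lambda_j$ for $e\notin A_j$.
- At each jump of $\hat\theta^{(j)}$ outside $A_{j+1}$, both adjacent errors are at most $\eta_j$ in absolute value.

Also, $|A_j|+1\le N:=C(k+1)s\kappa$.

### Step 2. Decomposition of the noise

Fix $j$, and write $w=w^{(j)}$ and $P(v)=\sum_ew_e|\Delta_ev|$. Let $m=\max(1,\lfloor\Lambda_j^2/(8\kappa)\rfloor)$. Cut the sites at the edges in $A_j$. Keep intervals shorter than $m$ as short cells, and divide the others into long cells with lengths in $[m,2m)$.

Write $\varepsilon=\varepsilon^s+\varepsilon^l+\varepsilon^r$, where $\varepsilon^s$ and $\varepsilon^l$ are the cell averages on short and long cells, respectively. By (N1),

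$$\|\varepsilon^s\|^2\le N\kappa,\qquad\|\varepsilon^l\|_\infty\le\sqrt{\kappa/m}\le\eta_j.$$

The partial sums of $\varepsilon^r$ vanish at cell boundaries. If $m>1$, they are at most $2\sqrt{2\kappa m}\le\Lambda_j$ in absolute value elsewhere. Summation by parts gives, for every $v$,

$$|\langle\varepsilon^r,v\rangle|\le\Lambda_j\sum_{e\notin A_j}|\Delta_ev|\le P(v).\tag{C.1}$$

Let $v^*=T_w(\theta+\varepsilon^r)$. Define $X_j=\|\operatorname{soft}_{\eta_j}(\hat\theta^{(j)}-\theta)\|$, where $\operatorname{soft}_\eta$ is coordinatewise soft thresholding at $\eta$. Apply Lemma A.1 in $\ell_2$ to $\varepsilon^s$ and in $\ell_\infty$ to $\varepsilon^l$. This yields

$$X_j\le\|v^*-\theta\|+\sqrt{N\kappa}.\tag{C.2}$$

### Step 3. Recursion

For every $\tilde\theta$, optimality of $v^*$ gives

$$\langle\theta-v^*,\tilde\theta-v^*\rangle\le P(\tilde\theta)-P(v^*)+\langle\varepsilon^r,v^*-\tilde\theta\rangle.\tag{C.3}$$

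For $j=0$, take $\tilde\theta=\theta$. By (C.1), the right side is at most

$$\Lambda_0\sum_{e\in A_0}|\Delta_e(v^*-\theta)|\le2\Lambda_0\sqrt s\,\|v^*-\theta\|.$$

Hence $\|v^*-\theta\|\le2\sqrt{sR}$.

For $j\ge1$, the right side of (C.3) is at most $2P(\tilde\theta)$. Therefore

$$\|v^*-\theta\|^2\le\|\tilde\theta-\theta\|^2+4P(\tilde\theta).$$

Take $\tilde\theta=\theta+\operatorname{soft}_{\eta_{j-1}}(\hat\theta^{(j-1)}-\theta)$. By Step 1, its jumps lie in $A_j$. It is within $\eta_{j-1}$ of $\hat\theta^{(j-1)}$ at every site. The weight vanishes when the previous jump exceeds $7.4\eta_{j-1}$, so

$$P(\tilde\theta)\le10N\Lambda_j\eta_{j-1}=40N\kappa R.$$

Thus (C.2) gives $X_0\le C\sqrt{N\kappa R}$ and $X_j\le X_{j-1}+C\sqrt{N\kappa R}$. Since $L\eta_k^2=16\kappa^2sR$,

$$\|\hat\theta^{(k)}-\theta\|^2\le2X_k^2+2L\eta_k^2\le C(k+1)^3\kappa^2sR .$$

Outside (N1) and (N2), condition (A.1) still gives $\|\hat\theta^{(k)}-\theta\|\le\|\varepsilon\|+2\Lambda_k\sqrt L\le\|\varepsilon\|+2L$. By Cauchy–Schwarz, that event contributes at most $C$ to the risk. ∎

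## Appendix D. Proof of Theorem 3.3

By (A.3), we may assume that $L$ is large. Let $s\mathcal R$ be the supremum in the theorem, so that $\mathcal R\ge1$. For a sufficiently large constant $C_a$, put

$$\bar L=L/s,\qquad\Gamma=C_ak^2\log^6L,\qquad X=\Gamma\mathcal R.$$

We prove four statements.

1. $X\ge\min(\lambda_0^2,\Lambda^2)$.
2. $X\ge\min(\Lambda\tau,\bar L\tau^2,\Lambda^2)$.
3. $X\ge\bar L/\max(1,\Lambda^2)$.
4. If $\Gamma\tau^2\max(1,\lambda_0^2)<1$, then $X\ge\bar L/\max(1,\lambda_0^2)$.

**Statements 1 and 2.** Take $\nu=0$ and $\lfloor s/3\rfloor$ disjoint bumps, each with $d$ entries $h$ followed by $d$ entries $-h$. By (A.1), a stage outputs zero if all its weights are at least $dh$. The loss is then $2\lfloor s/3\rfloor dh^2$.

For statement 1, take $d=1$ and $h=\min(\lambda_0,\Lambda/a)$. Every iterate is zero.

For statement 2, take $h=\min(\tau/2,\Lambda/a)$ and $d=\lfloor\min(\bar L,\Lambda/(ah))\rfloor$. By Lemma A.1, every iterate lies in $[-h,h]^L$. From stage 1 on, all weights are therefore at least $\Lambda/a\ge dh$, and the iterates are zero.

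**Statement 3.** Take $\theta=0$ and $\nu=1$. Since $\|z^{(k)}\|_\infty\le\Lambda$, the statement follows from Lemma A.4(i) and $\mathcal R\ge1$.

**Statement 4.** Again take $\theta=0$ and $\nu=1$, and work on (N1)–(N3). Let $m=\lceil\max(1,\lambda_0^2)\rceil$. We may assume $Km\le L$, since otherwise $\mathcal R\ge1$ suffices.

We first show that $\hat\theta^{(0)}$ has at most $N=C\kappa^3$ jumps within distance $\kappa m$ of any site. If $\lambda_0^2<17\kappa$, count all the edges. Otherwise, divide the range into $O(\kappa^2)$ stretches of length at most $\lfloor\lambda_0^2/(17\kappa)\rfloor$. By Lemma A.2, $z^{(0)}$ has constant sign on any stretch that contains a jump. Lemma A.4(ii) then gives the bound.

Put

$$h_j=3/\sqrt m-2jNa\tau,\qquad Q=\lceil(2K+(k+1)\kappa)m\rceil,\qquad Z=4\sqrt{\kappa Q}.$$

The hypothesis gives $h_k\ge1/\sqrt m$. It suffices to prove $\|z^{(k)}\|_\infty\le aZ$, because Lemma A.4(i) and $\mathcal R\ge1$ then give statement 4. This bound is immediate if $\Lambda\le aZ$, so assume $\Lambda>aZ$.

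We prove two properties by induction on $j$. Every site is within $(2K+j\kappa)m$ of a site $i$ with $\hat\theta_i^{(j)}\ge h_j$. Also, every jump of $\hat\theta^{(j)}$ is a jump of $\hat\theta^{(0)}$. Lemma A.4(i) gives the case $j=0$.

Fix such a site $i$ and a level $h\in[h_{j+1},h_j]$. Let $J$ be the component of $\{\hat\theta^{(j)}\ge h\}$ that contains $i$. By (A.1),

$$\sum_J\varepsilon\ \ge\ \sum_J\hat\theta^{(j)}\ \ge\ h|J|.$$

By (N1), $|J|\le\kappa m$. The jumps of size at most $a\tau$ within distance $\kappa m$ of $i$ cross a set of levels of total length at most $Na\tau$. Choose $h$ outside this set. Each boundary of $J$ is then either an endpoint of the line or an edge of weight zero at stage $j+1$.

Hence $z^{(j+1)}$ vanishes at both boundaries. The average of $\hat\theta^{(j+1)}$ over $J$ equals that of $\varepsilon$, which is at least $h_{j+1}$. This proves the first property.

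Every edge is within $Q$ of a zero of $z^{(j+1)}$, so $\|z^{(j+1)}\|_\infty\le Z$ by Lemma A.2. An edge without a jump at stage $j$ receives weight at least $\Lambda/a>Z$, and so cannot acquire a jump. This proves the second property and statement 4.

**Conclusion.** If $X^2\ge\bar L/\Gamma$, both assertions of the theorem hold. Suppose $X^2<\bar L/\Gamma$.

Statement 3 gives $\Lambda^2\ge\bar L/X>X$. Statement 1 then gives $\max(1,\lambda_0^2)\le X$. Statement 4 forces $\tau^2\ge1/(\Gamma X)$, so $\bar L\tau^2>X$. Statement 2 now gives $\Lambda\tau\le X$, whence $X^4\ge\bar L/\Gamma$. This is the first assertion.

If $\Lambda\ge\bar L\tau$, then $\Lambda\tau\ge\bar L\tau^2>X$, a contradiction. This proves the second assertion. ∎

## Appendix E. Proofs of the Propositions

**Proof of Proposition 3.1.** We use the standard basic inequality for global minimizers (see Zhang and Zhang, 2012). Absorb $\nu$ into $\varepsilon$ and work on (N1). Here $\Lambda=2\sqrt{\kappa L}$ and $\Lambda\tau=4\kappa$.

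Let $N$ be the number of edges with $|\Delta_ev|>\tau$. Let $A$ consist of these edges and the jumps of $\theta$. Project $\varepsilon$ onto the vectors whose jumps lie in $A$. The projection has squared norm at most $\kappa(s+N+1)$, and the residual has partial sums bounded by $\Lambda$. Therefore

$$\langle\varepsilon,v-\theta\rangle\le\tfrac14\|v-\theta\|^2+\kappa(s+N+1)+\Lambda\sum_{e\notin A}|\Delta_ev| .$$

The penalties satisfy

$$\sum_ep(\Delta_ev)\ge4\kappa N+\Lambda\sum_{e\notin A}|\Delta_ev|,\qquad\sum_ep(\Delta_e\theta)\le15\kappa s.$$

Comparing the objective at $v$ and at $\theta$ gives $\frac14\|v-\theta\|^2\le\kappa(16s+1)$. ∎

**Proof of Proposition 3.2.** Fix $\theta_2,\dots,\theta_L$ with at most $s$ jumps, and let $\theta_1=-H$. For large $H$, the nonsparsity coefficient is at most $s+2$. For fixed noise and large $H$, the optimality conditions show that the initial estimate is

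$$v_1=y_1+L\lambda_0,\qquad(v_2,\dots,v_L)=T_{\lambda_0}(y_2,\dots,y_L)-\lambda_0\mathbf 1 ,$$

where $T_{\lambda_0}$ uses the constant weight $\lambda_0$. All estimates of $|\psi_i|$ tend to infinity with $H$. By induction, their weights vanish at stages $1,\dots,k$ once $H$ is large enough.

The output on the sites $2,\dots,L$ then equals that of the algorithm in Section 2.2, up to an additive constant. Let $H\to\infty$ and apply Fatou's lemma to the loss $\|\cdot\|_\circ^2$ on these sites. ∎
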